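\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\title{On the R\'enyi Capacity-Equivocation Region of the Gaussian MIMO
Wiretap Channel with a Common Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter uses a Gaussian multiple-input multiple-output (MIMO) channel,
under a covariance constraint, to send a common message to two receivers and a
private message to one of them. Ekrem and Ulukus found the trade-off between
the two rates and the Shannon equivocation of the private message at the other
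receiver. We extend their theorem to Arimoto's R\'enyi equivocation of order
$\alpha\in(1,\infty]$. For $\alpha=\infty$, this is the exponent of the
eavesdropper's probability of guessing the private message. We give a
single-letter achievable region. For every channel and every order, it is exact
wherever the equivocation rate is at least the legitimate user's capacity minus
the eavesdropper's capacity. It is the entire three-dimensional region at every
order if the transmitter has one antenna, or if the zero-forcing rate is at
least that difference. For every channel outside an explicit set of measure
zero, it is the entire region on an interval of orders $(1,\alpha_0]$. The
converse uses a change of measure driven by a causal estimate of the codeword.
\end{abstract}

\section{Introduction}

The channel in this paper has a multi-antenna transmitter and two multi-antenna
receivers, the legitimate user and the eavesdropper. Both receivers must decode
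a common message of rate $R_0$. The legitimate user must also decode a private
message of rate $R_1$, about which the eavesdropper should retain an
uncertainty of rate $R_e$. When uncertainty means conditional Shannon entropy,
Ekrem and Ulukus~\cite{EU} determined all achievable triples $(R_0,R_1,R_e)$ by
evaluating the formula of Csisz\'ar and K\"orner~\cite{CK}.

Shannon equivocation depends only on typical noise. Arimoto's conditional
entropy of order $\alpha>1$~\cite{Arimoto} also accounts for the exponentially
rare noise realizations that favor the eavesdropper. Such realizations
determine, for instance, how often the eavesdropper guesses the message. We
study the triples $(R_0,R_1,R_e)$ under this stricter measure.

Let $C_Y$ and $C_Z$ be the single-user capacities of the legitimate user and
the eavesdropper. We find an achievable region and prove that, for all channels
and all $\alpha\in(1,\infty]$, it is exact in the half-space $R_e\ge C_Y-C_Z$.
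We then give four conditions, each of which makes it exact everywhere. Two of
them do not involve $\alpha$. The other two cover almost every channel when
$\alpha$ is close enough to one. At $\alpha=1$ the last condition holds for
every channel, and the statement becomes the theorem of~\cite{EU}. When all
four conditions fail, we leave the part $R_e<C_Y-C_Z$ open.

The main difficulty comes from the common message. Without it, a converse
follows by replacing the eavesdropper's channel with a memoryless test channel
and paying the divergence, in the manner of Dueck and K\"orner~\cite{DK}. With
it, this replacement is too expensive. Its cost is governed by the covariance
of the codeword given the common message, and a large $R_0$ does not force this
covariance to be small. We therefore reveal the eavesdropper's observation in
continuous time and amplify only the part of the codeword that has not yet been
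estimated. The cost becomes an integral of minimum mean-square error (MMSE)
matrices, which can be compared with the mutual informations that bound $R_0$
and $R_1$.

Several tools are borrowed. We use the Girsanov--F\"ollmer bound on relative
entropy~\cite{Lehec}, the I-MMSE relation~\cite{GSV,PV}, and channel
enhancement~\cite{WSS,LS}. Our monotonicity lemma is a form of the MMSE
single-crossing property~\cite{BPPS}, applied along the Gaussian interpolation
path used in~\cite{WLSSV}. The codes have one scalar layer per dimension, as
in~\cite{KKK}.

The closest earlier results are the following.
i) For Shannon equivocation, the region of~\cite{EU} contains the perfect
secrecy region of~\cite{LLL} and the region without a common message
of~\cite{LLPS}. The extensions in~\cite{LLPS,EU2,GP} add a message for the
second receiver and keep the Shannon measure.
ii) Merhav~\cite{Merhav} found the eavesdropper's correct-decoding exponent for
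Wyner's random code ensemble and outlined the scalar Gaussian case. Our
converse applies to all codes.
iii) Hayashi and Tan~\cite{HT} characterized the R\'enyi equivocations of a
hashed memoryless source.
iv) Yu and Tan~\cite{YT} studied wiretap coding with a R\'enyi divergence to a
prescribed output law, which is a different criterion. R\'enyi-type leakage of
wiretap codes is also studied in~\cite{PB}.

\section{Wiretap Channels with R\'enyi Equivocation}

Logarithms are natural. For $\alpha\in(1,\infty]$, put
$\rho=\alpha/(\alpha-1)$, with $\rho=1$ when $\alpha=\infty$. If $W$ takes
finitely many values and $(W,O)$ has law $\PP$, Arimoto's conditional entropy
is
\begin{align}
H_\alpha(W|O)=-\rho\log\EE\,\|\PP_{W|O}(\cdot|O)\|_\alpha .
\end{align}
In particular, $e^{-H_\infty(W|O)}$ is the largest probability of guessing $W$
from $O$. We use the standard variational formula
\begin{align}
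H_\alpha(W|O)=\min_{\QQ}\ \{H_{\QQ}(W|O)+\rho D(\QQ\|\PP)\}. \label{var}
\end{align}
To verify it, note that $\min_q\{H(q)+\rho D(q\|p)\}=-\rho\log\|p\|_\alpha$,
and then minimize over the law of $O$ by the Gibbs principle. It implies
\begin{align}
H_\alpha/\rho\le H_\infty\le H_\alpha,\qquad
H_\alpha(W,W'|O)\ge H_\alpha(W|W',O). \label{basic}
\end{align}
By its definition, $H_\alpha$ is additive over independent pairs.

A code of length $n$ maps independent uniform messages $W_0\in\mathcal W_0$ and
$W_1\in\mathcal W_1$ to an input $X^n$. The encoder may use private randomness.
The legitimate user estimates $(W_0,W_1)$ from $Y^n$, and the eavesdropper
estimates $W_0$ from $Z^n$. A nonnegative triple $(R_0,R_1,R_e)$ is achievable
if there are codes with $\frac1n\log|\mathcal W_j|\to R_j$, vanishing average
error probabilities, and
\begin{align}
\liminf_{n\to\infty}\frac1nH_\alpha(W_1|W_0,Z^n)\ge R_e .
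\end{align}
The capacity-equivocation region of order $\alpha$ is the closure of the set of
achievable triples.

\section{Gaussian MIMO Wiretap Channel}

After whitening the noises, the channel is
\begin{align}
Y=\bH_YX+N_Y,\qquad Z=\bH_ZX+N_Z,\qquad
\frac1n\sum_{i=1}^n\EE[X_iX_i^\top]\preceq S .
\end{align}
Here $X\in\mathbb R^t$, $Z\in\mathbb R^r$, the gain matrices are arbitrary, and
$N_Y,N_Z$ are standard Gaussian vectors. By restricting the input to the range
of $S$, we assume $S\succ0$. We denote the region of order $\alpha$ by
$\mathcal C_\alpha(S)$.

Let $T_Y=\bH_Y^\top\bH_Y$ and $T_Z=\bH_Z^\top\bH_Z$. For $K,T\succeq0$, write
\begin{align}
\ell(K,T)=\tfrac12\log|\bI+KT|,\qquad I_Y(K)=\ell(K,T_Y),\qquad
I_Z(K)=\ell(K,T_Z),
\end{align}
so that $C_Y=I_Y(S)$ and $C_Z=I_Z(S)$. Maxima over $K$ are over
$0\preceq K\preceq S$. The zero-forcing rate is
$C_{\rm ZF}=\max\{I_Y(K):\bH_ZK=0\}$. By~\cite{LS,BLPS}, the secrecy capacity
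under covariance constraint $K$, against an eavesdropper with Gram matrix $T$,
is
\begin{align}
C_s(K,T)=\max_{0\preceq K'\preceq K}\{I_Y(K')-\ell(K',T)\}
=\frac12\sum_j\max\{\log\lambda_j,0\}, \label{Cs}
\end{align}
where the $\lambda_j$ are the eigenvalues of $(\bI+KT)^{-1}(\bI+KT_Y)$. It is
nondecreasing in $K$, and it is concave in $K$ by time sharing.

A \emph{test channel} $V=(\bH,\Sigma)$ has an $r\times t$ gain $\bH$ and a
Gaussian noise of covariance $\Sigma\succ0$. Set
$T_V=\bH^\top\Sigma^{-1}\bH$, $\Delta=\bH-\bH_Z$, and
\begin{align}
d(K,V)&=\tfrac12\left[\tr(\Delta K\Delta^\top)+\tr\Sigma-r-\log|\Sigma|\right],\\
E_\alpha(K)&=\inf_V\ \{C_s(K,T_V)+\rho\,d(K,V)\}. \label{Ealpha}
\end{align}
Thus $d$ is the conditional divergence of the test channel from the true one.
The function $E_\alpha$ is concave, nondecreasing and upper semicontinuous. It
satisfies $0\le E_\alpha\le I_Y$ and $E_\infty\le E_\alpha\le\rho E_\infty$.

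Let $\mathcal K$ be the closed convex hull of the triples
$(I_Y(K),I_Z(K),E_\alpha(K))$ with $0\preceq K\preceq S$. Define
$\mathcal R_\alpha(S)$ as the set of nonnegative $(R_0,R_1,R_e)$ such that, for
some $(y,z,e)\in\mathcal K$,
\begin{align}
R_e&\le\min\{R_1,e\},\\
R_0+R_1&\le y+\min\{C_Y-y,\ C_Z-z\},\\
R_0&\le\min\{C_Y-y,\ C_Z-z\}.
\end{align}

\begin{Theo}\label{main}
Let $\alpha\in(1,\infty]$.
\begin{itemize}
\item[(a)] For every channel,
$\mathcal R_\alpha(S)\subseteq\mathcal C_\alpha(S)$.
\item[(b)] For every channel, the two regions coincide in the half-space
$R_e\ge C_Y-C_Z$.
\item[(c)] $\mathcal C_\alpha(S)=\mathcal R_\alpha(S)$ if at least one of the
following holds:
\begin{itemize}
\item[(C1)] $C_{\rm ZF}\ge C_Y-C_Z$;
\item[(C2)] $t=1$;
\item[(C3)] $\alpha<\infty$ and $T_Y\succeq\alpha^2T_Z$;
\item[(C4)] $\alpha\le2$ and $\max_K\{I_Y(K)-\alpha^2I_Z(K)\}\ge C_Y-C_Z$.
\end{itemize}
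\end{itemize}
\end{Theo}

At $\alpha=1$, we read (\ref{Ealpha}) as $E_1(K)=C_s(K,T_Z)$. Then
$\mathcal R_1(S)$ is the region of~\cite[Theorem~3]{EU}, since it contains that
region and is achievable by~\cite{CK}. Condition (C4) then holds for every
channel, by the choice $K=S$.

\subsection{Channels for Which the Entire Region Is Determined}

\begin{Cor}
The equality $\mathcal C_\alpha(S)=\mathcal R_\alpha(S)$ holds in the following
cases.
\begin{itemize}
\item[(i)] $C_Z\ge C_Y$, and $\alpha\in(1,\infty]$ is arbitrary.
\item[(ii)] $\ker\bH_Y\not\subseteq\ker\bH_Z$, $S=p\bI$ with $p$ above a
threshold that depends only on the gains, and $\alpha\in(1,\infty]$ is
arbitrary.
\item[(iii)] $T_Y-T_Z$ is either positive definite or has a negative
eigenvalue, and $1<\alpha\le\alpha_0$, where $\alpha_0>1$ depends on the gains
and on $S$.
\end{itemize}
\end{Cor}

Case (i) is immediate from (C1). In case (ii), $C_{\rm ZF}-C_Y+C_Z$ equals
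$\frac k2\log p+O(1)$, where $k\ge1$ is the rank of the stacked gain matrix
minus the rank of $\bH_Y$. Hence (C1) holds for large $p$. In case (iii), if
$T_Y\succ T_Z$, then (C3) holds near $\alpha=1$. Otherwise, (\ref{Cs}) gives
$\delta:=C_s(S,T_Z)-(C_Y-C_Z)>0$, and (C4) holds whenever
$\alpha^2\le\min\{4,1+\delta/C_Z\}$. The channels excluded from (iii) have
$T_Y-T_Z$ singular and positive semi-definite, and form a set of measure zero.

\subsection{The Worst Test Channel}

It suffices to prove Theorem~\ref{main} for finite $\alpha$. Indeed,
$\mathcal C_\infty\subseteq\mathcal C_\alpha$ and
$\mathcal R_\infty\subseteq\mathcal R_\alpha$, while dividing $R_e$ by $\rho$
maps $\mathcal C_\alpha$ into $\mathcal C_\infty$ and $\mathcal R_\alpha$ into
$\mathcal R_\infty$. All these sets are closed, so the statements for
$\alpha=\infty$ follow as $\rho\to1$. From now on, $1<\alpha<\infty$.

Fix $K$. For a test channel, put $\Psi=\Sigma+\bH K\bH^\top$. We call $V$
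\emph{matched} to $K$ if
\begin{align}
\Delta K\bH^\top=\bI-\Sigma\qquad\text{and}\qquad\Psi\succeq\bI . \label{matched}
\end{align}
For $K\ne0$, write $K=BB^\top$ with $B$ of full column rank $k$, and put
$G=\bH B$ and $G_0=\bH_ZB$. For an orthogonal projection $\Pi$ on
$\mathbb R^k$, define
\begin{align}
f_\Pi(G,\Psi)=I_Y(B\Pi B^\top)-\frac12\log\frac{|\Sigma+G\Pi G^\top|}{|\Sigma|}
+\rho\,d(K,V),\qquad\Sigma=\Psi-GG^\top\succ0 .
\end{align}

\begin{Lem}\label{saddle}
Each $f_\Pi$ has a positive definite Hessian, and
$\max_\Pi f_\Pi=C_s(K,T_V)+\rho\,d(K,V)$. The infimum in (\ref{Ealpha}) is
attained, and the following hold.
\begin{itemize}
\item[(i)] There are projections $\Pi_1\preceq\dots\preceq\Pi_m$ and positive
weights $p_l$ with sum one such that
$\min_{G,\Psi}\sum_lp_lf_{\Pi_l}=E_\alpha(K)$.
\item[(ii)] A minimizing $V$ is matched to $K$, and $\ell(K,T_V)\ge I_Z(K)$.
\item[(iii)] Some $0\preceq K'\preceq K$ satisfies
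$E_\alpha(K)=E_\alpha(K')\le I_Y(K')-I_Z(K')$.
\end{itemize}
\end{Lem}

Appendix~\ref{app_saddle} contains the proof. In particular, (\ref{Ealpha}) is
a convex program in $(G,\Psi)$.

With $K$ still fixed, define
\begin{align}
P(T)=T(\bI+KT)^{-1},\qquad Q_V=P(T_V)-\rho\Delta^\top\Delta ,
\end{align}
and abbreviate $P_Y=P(T_Y)$ and $P_Z=P(T_Z)$. Then
$P(T)=2\nabla_K\ell(K,T)$ and $P(T_V)=\bH^\top\Psi^{-1}\bH$. We have
\begin{align}
T\preceq T'\iff P(T)\preceq P(T'). \label{order}
\end{align}
One direction follows from $P(T)=(K+T^{-1})^{-1}$ and continuity. The other
follows from
$x^\top Tx=\max_u\{(x+K^{1/2}u)^\top P(T)(x+K^{1/2}u)-|u|^2\}$. Also, if
$M\succeq0$ and $MK=0$, then
\begin{align}
P(T+M)=P(T)+M,\qquad\ell(K,T+M)=\ell(K,T). \label{enh}
\end{align}

We also need the Gaussian Augustin--Csisz\'ar information~\cite{Csiszar},
\begin{align}
J(K)=\max_V\ \{\ell(K,T_V)-\rho\,d(K,V)\}.
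\end{align}
Clearly $E_\alpha\ge I_Y-J$. For $\lambda\ge0$, let $c(\lambda)\in(1,\alpha]$
be the root of $c(c-1)\lambda=1-c/\alpha$.

\begin{Lem}\label{single}
Let $\Lambda=\bH_ZK\bH_Z^\top$, and let $c$ denote the matrix $c(\Lambda)$. The
test channel $V_K=(c\bH_Z,\,c/\alpha)$ is matched to $K$ and attains $J(K)$. It
satisfies $\Psi=\bI+c\Lambda$ and $\rho(c-\bI)=c\Psi^{-1}$. The function $J$ is
smooth, and
\begin{gather}
Q:=2\nabla J(K)=Q_{V_K}=\bH_Z^\top c\Psi^{-1}\bH_Z,\\
P_Z\preceq Q\preceq\alpha P_Z,\qquad P(T_{V_K})\preceq\alpha Q,\qquad
T_Z\preceq T_{V_K}\preceq\alpha^2T_Z,\qquad I_Z\le J\le\alpha I_Z .
\label{Qbounds}
\end{gather}
\end{Lem}

Appendix~\ref{app_single} contains the proof. Under (C3) we have
$T_{V_K}\preceq T_Y$, so $E_\alpha=I_Y-J$. The leakage term $I_Z(K)$
of~\cite{EU} is then replaced by $J(K)$, which is strictly larger whenever
$\bH_ZK\ne0$.

\section{Proof of Theorem~\ref{main}: Achievability}

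We write length-$n$ sequences as matrices with $n$ columns. All message sets
have sizes that are powers of two, and $\delta>0$ is small.

\subsection{The Inner Code}

Fix $K=BB^\top\ne0$. Rotate $B$ so that each $\Pi_l$ of Lemma~\ref{saddle}
projects onto a final segment of the coordinates. For a standard Gaussian
vector $\xi$, let $r_i=I(\xi_i;\bH_YB\xi+N_Y|\xi_1,\dots,\xi_{i-1})$. The index
$\sM=(\sM_1,\dots,\sM_k)$ is uniform, and $\sM_i$ has rate
$\max\{r_i-\delta,0\}$.

The codeword is $B\,\Xi(\sM)$, where $\Xi$ is $k\times n$. For each value of
$(\sM_1,\dots,\sM_i)$, draw row $i$ uniformly from the sphere of radius
$\sqrt n$ in the orthogonal complement of the preceding rows. Every codeword
then satisfies $\Xi\Xi^\top=n\bI$.

The legitimate user decodes successively. After subtracting the first $i-1$
rows, it applies the linear MMSE filter for $\xi_i$. The cosine of the angle
between the result and the true row tends in probability to
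$\sqrt{1-e^{-2r_i}}$. A competing row is conditionally independent of the
result, and reaches cosine $\tau$ with probability at most
$(1-\tau^2)^{n/2+o(n)}$. Hence the error probability vanishes.

We claim that every code with $\Xi\Xi^\top=n\bI$ and this layered structure
satisfies
\begin{align}
H_\alpha(\sM|Z^n)\ge n\left(E_\alpha(K)-k\delta-o(1)\right). \label{inner}
\end{align}
Let $\QQ$ be a law of $(\sM,Z^n)$ with $D(\QQ\|\PP)<\infty$, and define
\begin{gather*}
G=\tfrac1n\EE_\QQ[Z^n\Xi^\top],\qquad
\Sigma=\tfrac1n\EE_\QQ[(Z^n-G\Xi)(Z^n-G\Xi)^\top],\\
\gamma=D(\QQ_\sM\|\PP_\sM)+\tfrac n2\log|2\pi e\Sigma|-h_\QQ(Z^n|\sM).
\end{gather*}
The maximum entropy theorem gives $\gamma\ge0$. Expanding the Gaussian density
gives $D(\QQ\|\PP)=nd+\gamma$, where $d$ is the divergence associated with
$(G,\Sigma)$.

Let $\Pi$ project onto coordinates $j+1,\dots,k$. Then $(\bI-\Pi)\Xi$ is a
function of $\sM^j=(\sM_1,\dots,\sM_j)$, so
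$h_\QQ(Z^n|\sM^j)\le\frac n2\log|2\pi e(\Sigma+G\Pi G^\top)|$. Also
$\sum_{i>j}r_i=I_Y(B\Pi B^\top)$. Therefore
\begin{align*}
H_\QQ(\sM|Z^n)&\ge H_\QQ(\sM|\sM^j)-h_\QQ(Z^n|\sM^j)+h_\QQ(Z^n|\sM)\\
&\ge n\left(I_Y(B\Pi B^\top)-\frac12\log\frac{|\Sigma+G\Pi G^\top|}{|\Sigma|}
-k\delta-o(1)\right)-\gamma .
\end{align*}
Since $\rho\ge1$, the objective in (\ref{var}) is at least
$n(f_\Pi-k\delta-o(1))$. Averaging over the chain in Lemma~\ref{saddle}(i)
proves (\ref{inner}).

\subsection{The Common Message and Hashing}

Let $(y,z,e)$ be a finite convex combination of the triples of matrices $K_j$,
with weights $\theta_j$. Put $m=\min\{C_Y-y,C_Z-z\}$. Divide the block into
slots of relative lengths $\theta_j$, and use an independent inner code for
$K_j$ in slot $j$. Add an outer codeword $U^n(\sM_0)$ of rate
$\max\{m-\delta,0\}$, whose columns in slot $j$ are independent
$\mathcal N(0,S-K_j)$ vectors.

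Each receiver decodes $\sM_0$ by comparing, slot by slot, the joint empirical
second moments of $U^n$ and its output with their nominal values. The true
codeword passes with high probability, because the inner codewords have
empirical covariance $K_j$. An independent codeword passes with a probability
whose exponent approaches $C_Y-y$ or $C_Z-z$ as the tolerance shrinks. So both
receivers decode $\sM_0$. The legitimate user subtracts $U^n$ and decodes the
inner codes.

Write $\sM_0=(W_0,\sM_0')$, and let $\sM'$ consist of $\sM_0'$ and all inner
indices. Up to $O(\delta)$, the rate of $\sM'$ is $y+m-R_0\ge R_1$. By
(\ref{basic}), additivity and (\ref{inner}),
\[
H_\alpha(\sM'|W_0,Z^n)\ge n(e-O(\delta)).
\]

It remains to lower the private rate to $R_1$. Write $\sM'=(\sM'',\sM''')$,
where $\sM''$ takes $L=|\mathcal W_1|$ values. Put
$W_1=\sM''+\pi(\sM''')\bmod L$, with independent uniform shifts $\pi(\cdot)$.
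The encoder draws $\sM'''$ privately. Rosenthal's inequality~\cite{Rosenthal}
states that independent nonnegative variables satisfy
$\EE(\sum_jA_j)^\alpha\le c_\alpha[(\sum_j\EE A_j)^\alpha+\sum_j\EE A_j^\alpha]$.
For a distribution $p$ of $\sM'$, apply it to $A_j=p(w-\pi(j),j)$ and sum over
$w$. The induced distribution $p_\pi$ of $W_1$ obeys
\[
\EE_\pi\|p_\pi\|_\alpha\le c_\alpha^{1/\alpha}\left(L^{-1/\rho}+\|p\|_\alpha\right).
\]
Take $p$ to be the posterior given $(W_0,Z^n)$, and average. Some $\pi$ then
gives
\[
H_\alpha(W_1|W_0,Z^n)\ge\min\{\log L,\ H_\alpha(\sM'|W_0,Z^n)\}-O(1).
\]

Finally, run the construction with $(1-\delta)S$ and $(1-\delta)K_j$. The
average input covariance of the random code tends in probability to
$(1-\delta)S$, so the constraint holds with high probability. Concavity gives
$E_\alpha((1-\delta)K)\ge(1-\delta)E_\alpha(K)$. Letting $\delta\to0$ and
taking the closure proves part~(a).

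\section{Proof of Theorem~\ref{main}: Converse}

Consider codes that achieve $(R_0,R_1,R_e)$. For each $n$, we may assume that
$X^n$ is bounded. Indeed, replacing $X^n$ by zero outside a large ball
preserves the covariance constraint and changes the joint law arbitrarily
little in total variation. Both the error probability and $e^{-H_\alpha/\rho}$
are continuous in that distance.

For $T\succeq0$, let $O_T=T^{1/2}X^n+N^n$ with standard Gaussian noise, and put
\begin{gather*}
\iota(T)=\tfrac1nI(X^n;O_T|W_0),\qquad
\Phi(T)=\tfrac1n\textstyle\sum_i\EE\,{\rm Cov}(X_i|W_0,O_T),\\
e_n=\tfrac1nH_\alpha(W_1|W_0,Z^n).
\end{gather*}
Along a subsequence, $\iota(T_Y)\to y_0$ and $\iota(T_Z)\to z_0$. Fano's
inequality gives
\begin{align}
R_e\le R_1\le y_0,\qquad R_0\le C_Y-y_0,\qquad R_0\le C_Z-z_0 . \label{fano}
\end{align}

We compare the code with a Gaussian input of covariance $K$, where
$0\preceq K\preceq S$. For $s\in[0,1]$, let
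$T^{[s]}=sT(\bI+(1-s)KT)^{-1}$, so that $P(T^{[s]})=sP(T)$. Define
\begin{align}
\Omega(T)=(\bI+KT)\Phi(T)(\bI+TK)-K-KTK,\qquad
\Ob(T)=\int_0^1\Omega(T^{[s]})\,ds .
\end{align}

\begin{Lem}\label{mmse}
Both $\Omega$ and $\Ob$ are nonincreasing in the semi-definite order. Moreover,
\begin{gather}
-K-KTK\preceq\Ob(T)\preceq S-K, \label{Obounds}\\
\iota(T)=\ell(K,T)+\tfrac12\tr[P(T)\Ob(T)]. \label{iota}
\end{gather}
\end{Lem}

The next lemma is the central step. It bounds the R\'enyi equivocation through
the same function $\Ob$ that controls the rates.

\begin{Lem}\label{causal}
If $V$ is matched to $K$, $\tilde T\succeq T_Y$ and $\tilde T\succeq T_V$, then
\begin{align}
e_n\le\iota(\tilde T)-\ell(K,T_V)+\rho\,d(K,V)
-\tfrac12\tr[Q_V\Ob(T_V)]+\epsilon_n, \label{key}
\end{align}
where $\epsilon_n\to0$ does not depend on $K$, $V$ or $\tilde T$.
\end{Lem}

These lemmas are proved in Appendices~\ref{app_mmse} and~\ref{app_causal}. We
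now treat the cases of the theorem in turn.

\subsection{$R_e\ge C_Y-C_Z$}

We first show that, for every $\beta\ge0$,
\begin{align}
R_e-\beta y_0\le\max_K\ \{E_\alpha(K)-\beta I_Y(K)\}. \label{first}
\end{align}
For $\beta>1$ this follows from (\ref{fano}) and the choice $K=0$. Let
$\beta\le1$ and $\varepsilon>0$. Choose $K$ to maximize
$E_\alpha(K)-\beta I_Y(K)+\frac\varepsilon2\log|K|$ over $0\prec K\preceq S$,
and let $V$ attain $E_\alpha(K)$.

Diagonalize $K^{-1}+T_Y$ and $K^{-1}+T_V$ by a common congruence, and let
$K^{-1}+\tilde T$ be their entrywise maximum in that basis. Then $\tilde T$
dominates $T_Y$ and $T_V$. By (\ref{Cs}),
\begin{align}
E_\alpha(K')\le\ell(K',\tilde T)-\ell(K',T_V)+\rho\,d(K',V) \label{upper}
\end{align}
for all $K'$, with equality at $K'=K$.

There is also a smooth lower bound that is tight at $K$. Apply
Lemma~\ref{saddle}(i) with $B=K^{1/2}$, keep its projections and weights, and
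replace $B$ by $K'^{1/2}$. The minimum of $\sum_lp_lf_{\Pi_l}$ is at most
$E_\alpha(K')$, and it is smooth near $K$ by the implicit function theorem.
Hence $E_\alpha$ is differentiable at $K$, with the same gradient as the right
side of (\ref{upper}). The optimality of $K$ therefore gives
\begin{align}
P(\tilde T)-Q_V-\beta P_Y+\varepsilon K^{-1}=M_S,\qquad M_S\succeq0,\qquad
M_S(S-K)=0 .
\end{align}

By Lemma~\ref{saddle}(ii), $V$ is matched to $K$. Since
$P(\tilde T)-\beta P_Y\succeq0$, Lemmas~\ref{mmse} and~\ref{causal} yield
\begin{align*}
&2\left[e_n-\epsilon_n-\beta\iota(T_Y)-E_\alpha(K)+\beta I_Y(K)\right]\\
&\qquad\le\tr[P(\tilde T)\Ob(\tilde T)]-\beta\tr[P_Y\Ob(T_Y)]-\tr[Q_V\Ob(T_V)]\\
&\qquad\le\tr[(P(\tilde T)-\beta P_Y)\Ob(\tilde T)]-\tr[Q_V\Ob(T_V)]\\
&\qquad\le\tr[(M_S-\varepsilon K^{-1})\Ob(T_V)]
\ \le\ \varepsilon\left(t+\tr(KT_V)\right).
\end{align*}
The last step uses (\ref{Obounds}). The quantity
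$\tr(KT_V)=\tr(G^\top\Sigma^{-1}G)$ is bounded uniformly in $\varepsilon$,
because $\rho\,d(K,V)\le E_\alpha(K)\le C_Y$. Letting $\varepsilon\to0$ and
then $n\to\infty$ proves (\ref{first}).

By Lemma~\ref{saddle}(iii), the maximum in (\ref{first}) may be restricted to
matrices with $E_\alpha(K)\le I_Y(K)-I_Z(K)$. Apply the separating hyperplane
theorem to the closed convex hull of their triples. It gives
$(y,z,e)\in\mathcal K$ with
\[
y\le y_0,\qquad R_e\le e\le y-z .
\]
If $R_e\ge C_Y-C_Z$, then $\min\{C_Y-y,C_Z-z\}=C_Y-y\ge R_0$. Also
$R_0+R_1\le C_Y$ by (\ref{fano}). This proves part~(b).

\subsection{$C_{\rm ZF}\ge C_Y-C_Z$}

By part (b), we may assume $R_e<C_Y-C_Z$. Scale a zero-forcing covariance so
that $\bH_ZK=0$ and $I_Y(K)=C_Y-C_Z$. Then $I_Z(K)=J(K)=0$, and so
$E_\alpha(K)=C_Y-C_Z$. For this $K$, the rate constraints are $R_0\le C_Z$ and
$R_0+R_1\le C_Y$. Both follow from (\ref{fano}).

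\subsection{$t=1$}

The preceding case allows us to assume $T_Y>T_Z>0$. For each $n$, choose
$K\in[0,S]$ with $I_Z(K)=\iota(T_Z)$. By (\ref{iota}), $\Ob(T_Z)=0$. Hence
$\Ob(T)\le0$ for $T\ge T_Z$, and in particular $\iota(T_Y)\le I_Y(K)$. Since
$I_Y-I_Z$ is increasing, the smaller of $C_Y-I_Y(K)$ and $C_Z-I_Z(K)$ is
$C_Z-\iota(T_Z)$.

If $K=0$, then $\iota(T_Y)=0$ and $e_n\le\epsilon_n$. Otherwise, let $V$ attain
$E_\alpha(K)$, and take $\tilde T=\max\{T_Y,T_V\}$. Lemma~\ref{saddle}(ii)
gives $T_V\ge T_Z$. As $P(\tilde T)\ge Q_V$, Lemma~\ref{causal} gives
\[
e_n-\epsilon_n\le E_\alpha(K)+\tfrac12(P(\tilde T)-Q_V)\Ob(T_V)\le E_\alpha(K).
\]
The claim follows from (\ref{fano}) and the compactness of $\mathcal K$.

\subsection{Conditions (C3) and (C4)}

Here the eavesdropper's ability to decode $W_0$ can be the binding constraint.
We need a second extremal inequality, proved in Appendix~\ref{app_second}.

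\begin{Lem}\label{second}
Let $b\ge0$ and $\kappa\in\mathbb R$. Suppose that $T_Y\succeq\alpha^2T_Z$, or
that $\alpha\le2$ and $\alpha^2\kappa\le\alpha+b$. Then
\begin{align}
R_e+(\kappa-1)y_0-bz_0\le\max_K\ \{\kappa I_Y(K)-J(K)-bI_Z(K)\}. \label{sec}
\end{align}
\end{Lem}

Fix $\mu,\nu\ge0$, put $\beta=\mu-\nu$, and let
\[
\sigma=\max_{(y,z,e)\in\mathcal K}\ \{\mu\min\{C_Y-y,C_Z-z\}+\nu y+e\}.
\]
It suffices to prove that, for all such $\mu$ and $\nu$,
\begin{align}
\mu R_0+\nu R_1+R_e\le\sigma . \label{goal}
\end{align}
Indeed, separation then gives a point of $\mathcal K$ with
$R_0\le\min\{C_Y-y,C_Z-z\}$, $R_1\le y$ and $R_e\le e$. For $b\ge0$, put
$\kappa(b)=1-\beta+b$ and
\[
h(b)=(\mu-b)C_Y+bC_Z+\max_K\ \{\kappa(b)I_Y(K)-J(K)-bI_Z(K)\}.
\]
The minimax theorem and $E_\alpha\ge I_Y-J$ give
$\min_{0\le b\le\mu}h(b)\le\sigma$. If $b\in[0,\mu]$ and Lemma~\ref{second}
applies to $(\kappa(b),b)$, then (\ref{fano}) gives
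$\mu R_0+\nu R_1+R_e\le h(b)$. Under (C3) the lemma applies to every $b$, so
(\ref{goal}) follows.

Now assume (C4), and let $K_*$ satisfy
$I_Y(K_*)-\alpha^2I_Z(K_*)\ge C_Y-C_Z$. There are three ranges of $\beta$.

\subsubsection{$\beta\le0$}

We have $\mu R_0+\nu R_1\le\nu C_Y$ by (\ref{fano}), and $R_e\le E_\alpha(S)$
by (\ref{first}) with zero weight. The choice $K=S$ proves (\ref{goal}).

\subsubsection{$0<\beta\le1-1/\alpha$}

Let $K$ attain the maximum in (\ref{first}) and satisfy
$E_\alpha(K)\le I_Y(K)-I_Z(K)$. Since $(1-\beta)\alpha^2\ge\alpha$,
\[
(1-\beta)E_\alpha(K)\ge E_\alpha(K)-\beta I_Y(K)
\ge(1-\beta)I_Y(K_*)-\alpha I_Z(K_*)\ge(1-\beta)(C_Y-C_Z).
\]
Thus $C_Y-I_Y(K)\le C_Z-I_Z(K)$, and so
$\sigma\ge\mu C_Y+E_\alpha(K)-\beta I_Y(K)$. On the other hand, (\ref{fano})
gives $\mu R_0+\nu R_1+R_e\le\mu C_Y+R_e-\beta y_0$. Now (\ref{first}) proves
(\ref{goal}).

\subsubsection{$\beta>1-1/\alpha$}

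There is a unique $\bar b>0$ with $\alpha^2\kappa(\bar b)=\alpha+\bar b$, and
Lemma~\ref{second} applies for $b\le\bar b$. Let $K$ attain $h(\bar b)$, and
write $\kappa=\kappa(\bar b)$. Since $0<\kappa\le1+\bar b$ and
$I_Z\le J\le\alpha I_Z$,
\begin{align*}
\kappa\,[I_Y(K)-I_Z(K)]&\ge\kappa I_Y(K)-J(K)-\bar bI_Z(K)\\
&\ge\kappa I_Y(K_*)-(\alpha+\bar b)I_Z(K_*)\ \ge\ \kappa(C_Y-C_Z).
\end{align*}
For this $K$, the expression defining $h(b)$ is affine in $b$ with slope
$I_Y(K)-I_Z(K)-C_Y+C_Z\ge0$. Hence $h(b)\ge h(\bar b)$ for $b\ge\bar b$. The
minimum of $h$ on $[0,\mu]$ is therefore attained at some $b\le\bar b$, and
(\ref{goal}) follows. This completes the proof of Theorem~\ref{main}.

\section{Conclusions}

We extended the capacity-equivocation theorem of~\cite{EU}, including its
common message, to R\'enyi orders above one. Superposition of orthogonal
spherical layers, followed by hashing, is optimal whenever $R_e\ge C_Y-C_Z$. It
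is optimal on the entire region under any of (C1)--(C4). The converse rests on
Lemma~\ref{causal}, which expresses the price of an atypical eavesdropper
channel through MMSE matrices. For the remaining channels and orders, we do not
know whether $\mathcal R_\alpha(S)$ is exact when $R_e<C_Y-C_Z$.

\appendix

\section{Proof of Lemma~\ref{saddle}}\label{app_saddle}

The expression $\|G-G_0\|_F^2+\tr\Sigma$ is affine in $(G,\Psi)$. Hence, up to
an affine function, $f_\Pi$ equals
\[
-\frac{\rho-1}2\log\begin{vmatrix}\bI&G^\top\\G&\Psi\end{vmatrix}
-\frac12\log\begin{vmatrix}\bI&(\bI-\Pi)G^\top\\G(\bI-\Pi)&\Psi\end{vmatrix}.
\]
Its Hessian is positive definite because $\rho>1$.

Put $A=\bI+G^\top\Sigma^{-1}G$ and $F=A^{-1/2}(\bI+B^\top T_YB)A^{-1/2}$. Then
$f_\Pi-\rho d=\frac12\log|F_{\mathcal E}|$, where $F_{\mathcal E}$ is the
compression of $F$ to $\mathcal E=A^{1/2}\,{\rm range}(\Pi)$. Obtain $\hat F$
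from $F$ by raising all eigenvalues below one to one. Then
\[
|F_{\mathcal E}|\le|\hat F_{\mathcal E}|
=|\hat F|\,|(\hat F^{-1})_{\mathcal E^\perp}|\le|\hat F| .
\]
Equality holds throughout exactly when
$\mathcal E_+\subseteq\mathcal E\subseteq\mathcal E_+\oplus\mathcal E_0$. Here
$\mathcal E_+$ and $\mathcal E_0$ are the spectral subspaces of $F$ for
eigenvalues above one and equal to one. By (\ref{Cs}),
$\max_\Pi f_\Pi=C_s+\rho d$. This function is at least $\rho d$, which has
compact sublevel sets, so it has a minimizer. We work at that point.

\emph{Part (i).} By Danskin's theorem, some convex combination of the gradients
of the maximizing $f_\Pi$ vanishes. The differential of $f_\Pi-\rho d$ is
$-\frac12\tr(D_\Pi\,\partial A)$, where $A^{1/2}D_\Pi A^{1/2}$ is the
orthogonal projection onto $\mathcal E$. Let $D$ be the corresponding convex
combination of the $D_\Pi$. Then $A^{1/2}DA^{1/2}$ is the identity on
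$\mathcal E_+$, lies between $0$ and $\bI$ on $\mathcal E_0$, and vanishes on
the remaining subspace.

By the spectral theorem, this matrix is a convex combination of projections
onto \emph{nested} subspaces between $\mathcal E_+$ and
$\mathcal E_+\oplus\mathcal E_0$. Thus $D=\sum_lp_lD_{\Pi_l}$ for a chain of
maximizing projections. The convex function $\sum_lp_lf_{\Pi_l}$ has zero
gradient and value $E_\alpha(K)$ at our point. This proves (i).

\emph{Part (ii).} Put $\Gamma=G-G_0$ and $N=\bI-\Sigma$. In the coordinates
$(G,\Sigma)$, stationarity reads
\begin{align}
\rho\Gamma=\Sigma^{-1}GD,\qquad
\rho(\Sigma^{-1}-\bI)=\Sigma^{-1}GDG^\top\Sigma^{-1}. \label{stat}
\end{align}
It follows that $N\succeq0$ and $\Gamma G^\top=N$. The latter is the first
condition in (\ref{matched}). Multiply $DAD\preceq D$ by $\Sigma^{-1}G$ on the
left and by its transpose on the right. Using (\ref{stat}), we get
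$\rho(\Gamma\Gamma^\top+N\Sigma^{-1}N)\preceq\Sigma^{-1}-\bI$, that is,
\begin{align}
\rho\,\Gamma\Gamma^\top\preceq\rho N-(\rho-1)(\Sigma^{-1}-\bI)\preceq\rho N .
\label{gamma}
\end{align}
Since $D\Pi_m=D$, we have $\Gamma\Pi_m=\Gamma$. So for both $\Pi=\Pi_m$ and
$\Pi=\bI$,
\begin{align}
(\Sigma+G\Pi G^\top)-(\bI+G_0\Pi G_0^\top)=N-\Gamma\Gamma^\top\succeq0 .
\label{out}
\end{align}
Taking $\Pi=\bI$ gives $\Psi\succeq\bI+G_0G_0^\top$. Together with
$\Sigma\preceq\bI$, this proves (ii).

\emph{Part (iii).} Let $K'=B\Pi_mB^\top$. Since $E_\alpha(K)=f_{\Pi_m}$,
equations (\ref{out}) and (\ref{gamma}) give
\begin{align*}
2[E_\alpha(K)-I_Y(K')+I_Z(K')]
&\le\log|\Sigma|+\rho\left(\|\Gamma\|_F^2-\tr N-\log|\Sigma|\right)\\
&\le(\rho-1)\left(\log|\Sigma^{-1}|-\tr(\Sigma^{-1}-\bI)\right)\le0 .
\end{align*}
Now take any test channel $V'=(\bH',\Sigma')$. Evaluate each $f_{\Pi_l}$ with
$G=\bH'B\Pi_m+G_0(\bI-\Pi_m)$ and noise covariance $\Sigma'$. Each value is at
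most $C_s(K',T_{V'})+\rho\,d(K',V')$. By (i), $E_\alpha(K)\le E_\alpha(K')$.
Monotonicity gives the reverse inequality.

\section{Proof of Lemma~\ref{single}}\label{app_single}

The equation defining $c$ says that $\Delta K\bH^\top=\bI-\Sigma$ for $V_K$. It
also gives $\Psi=c/\alpha+c^2\Lambda=\bI+c\Lambda$ and $\rho(c-\bI)\Psi=c$.
Thus $V_K$ is matched to $K$. Since $\Sigma^{-1}GA^{-1}=\Psi^{-1}G$, it
satisfies (\ref{stat}) with $D=A^{-1}$. It is therefore a stationary point of
the convex function $f_{\bI}$, and attains $J(K)$. For $K=0$ this conclusion is
immediate.

Consequently $J(K)=\tr g(\Lambda)$, where $g$ is the smooth value function of
the scalar problem. We have $g(0)=0$, and the envelope theorem gives
\[
2g'(\lambda)=\frac{c^2}{1+c\lambda}-\rho(c-1)^2=\frac c{1+c\lambda}.
\]
This proves the formula for $Q$. The bounds (\ref{Qbounds}) follow from
$\frac1{1+\lambda}<\frac c{1+c\lambda}\le\frac\alpha{1+\lambda}$, together with
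$P(T_{V_K})=\bH_Z^\top c^2\Psi^{-1}\bH_Z$ and
$T_{V_K}=\alpha\bH_Z^\top c\,\bH_Z$.

\section{Proof of Lemma~\ref{mmse}}\label{app_mmse}

Let $T'=T+U$ with $U\succeq0$. The observation $O_{T'}$ is equivalent to the
pair $(O_T,O_U)$ with independent noises. Put $\hat X_i=\EE[X_i|W_0,O_T]$, and
consider the estimator
\[
\hat X_i+(\bI+KT')^{-1}KU^{1/2}\left(O_{U,i}-U^{1/2}\hat X_i\right).
\]
Its error, multiplied by $\bI+KT'$, is $(\bI+KT)(X_i-\hat X_i)-KU^{1/2}N_i$,
where $N_i$ is the noise in $O_{U,i}$. The conditional mean has the smallest
error matrix, so
\[
(\bI+KT')\Phi(T')(\bI+T'K)\preceq(\bI+KT)\Phi(T)(\bI+TK)+KUK .
\]
This says that $\Omega(T')\preceq\Omega(T)$. By (\ref{order}), $T^{[s]}$ is
nondecreasing in $T$ and lies between $0$ and $T$. Hence $\Ob$ is
nonincreasing, and $\Omega(T)\preceq\Ob(T)\preceq\Omega(0)$. This gives
(\ref{Obounds}).

Along the path $T=T^{[s]}$, the vector I-MMSE relation~\cite{GSV,PV} states
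that $\frac d{ds}\iota(T)=\frac12\tr[\Phi(T)\dot T]$. The same formula holds
for $\ell(K,T)$, with $(\bI+KT)^{-1}K$ in place of $\Phi(T)$. Differentiating
the definition of $P$ gives $\dot T=(\bI+TK)\dot P(\bI+KT)$. The derivative of
$\iota-\ell$ is therefore $\frac12\tr[\Omega\dot P]$. Since $\dot P$ is
constant along the path, integration gives (\ref{iota}).

\section{Proof of Lemma~\ref{causal}}\label{app_causal}

Write $X=X^n$, and let $\mathsf B(s)$, $0\le s\le1$, be an independent standard
$r\times n$ Brownian motion. Give the eavesdropper the whole path
$Z(s)=s\bH_ZX+\mathsf B(s)$. This leaves the equivocation unchanged, because
the Brownian bridge is independent of $(W_0,W_1,Z(1))$. Let $\PP$ be the joint
law of the messages and this path.

\emph{The change of measure.} Put $\Sigma_s=(1-s)\bI+s\Sigma$ and
$F_s=\Sigma_s^{-1}\bH$, and define
\[
\zeta(s)=\int_0^sF_uX\,du+\mathsf B(s),\qquad
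\eta(s)=\int_0^sF_u^\top d\zeta(u).
\]
The statistic $\eta(s)$ is sufficient for $\zeta$ up to time $s$. It is
equivalent to $O_{T(s)}$, where
\[
T(s)=\int_0^sF_u^\top F_u\,du=s\,\bH^\top\Sigma_s^{-1}\bH,\qquad T(1)=T_V .
\]
Write $\hat X(s)=\EE[X|W_0,\eta(s)]=\phi(s,W_0,\eta(s))$. Since $X$ is bounded,
$\phi$ is bounded and uniformly Lipschitz in its last argument. Let $\QQ$ be
the joint law of the messages and the path
\[
Z'(s)=\zeta(s)-\int_0^s(F_u-\bH_Z)\hat X(u)\,du .
\]

\emph{The entropy term.} Given $W_0$ and $Z'$, the process $\eta$ is the unique
solution of
\[
\eta(s)=\int_0^sF_u^\top dZ'(u)
+\int_0^sF_u^\top(F_u-\bH_Z)\,\phi(u,W_0,\eta(u))\,du .
\]
Thus $H(W_1|W_0,Z')\le H(W_1|W_0,O_{T_V})$. Realize $O_{T_V}$ as a degraded
version of $O_{\tilde T}$. Since $\tilde T\succeq T_Y$, the message $W_1$ is
decodable from $O_{\tilde T}$. Fano's inequality gives
\begin{align}
H(W_1|W_0,Z')\le I(X;O_{\tilde T}|W_0,O_{T_V})+n\epsilon_n
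=n\left[\iota(\tilde T)-\iota(T_V)+\epsilon_n\right]. \label{ent}
\end{align}

\emph{The divergence term.} The drift of $Z'$ differs from $\bH_ZX$ by the
bounded adapted process $(F_s-\bH_Z)(X-\hat X(s))$. The relative entropy of a
Brownian motion with an adapted drift, with respect to Wiener measure, is at
most half the expected energy of the drift~\cite{Lehec}. Apply this fact
conditionally on $(W_0,W_1,X)$, and use data processing:
\[
\frac1nD(\QQ\|\PP)\le\frac12\int_0^1
\tr\left[(F_s-\bH_Z)\Phi(T(s))(F_s-\bH_Z)^\top\right]ds .
\]
The first condition in (\ref{matched}) gives
$\Delta KT(s)=s(\bI-\Sigma)\Sigma_s^{-1}\bH=F_s-\bH$. Hence
\[
F_s-\bH_Z=\Delta(\bI+KT(s)).
\]
The integrand therefore equals
\[
\tr[\Delta^\top\Delta\,\Omega(T(s))]+\tr(\Delta K\Delta^\top)
+s\tr[(\bI-\Sigma)^2\Sigma_s^{-1}].
\]
The last two terms integrate to $2d(K,V)$, because
$\int_0^1\frac{s(1-x)^2}{1-s+sx}\,ds=x-1-\log x$ for $x>0$. The second
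condition in (\ref{matched}) gives
\[
P(T(s))=s\,\bH^\top((1-s)\bI+s\Psi)^{-1}\bH\succeq sP(T_V).
\]
Thus $T(s)\succeq T_V^{[s]}$, and Lemma~\ref{mmse} yields
\begin{align}
\frac1nD(\QQ\|\PP)\le d(K,V)+\frac12\tr[\Delta^\top\Delta\,\Ob(T_V)].
\label{div}
\end{align}
Insert (\ref{ent}) and (\ref{div}) into (\ref{var}), and expand $\iota(T_V)$ by
(\ref{iota}). The result is (\ref{key}).

\section{Proof of Lemma~\ref{second}}\label{app_second}

For $\kappa\le0$, the claim follows from $R_e\le y_0$. Let $\kappa>0$, and let
$K$ attain the maximum in (\ref{sec}). The KKT conditions provide
$M,M_S\succeq0$ with $MK=0$, $M_S(S-K)=0$, and
\begin{align}
L:=\kappa P_Y+M=Q+bP_Z+M_S . \label{kkt}
\end{align}
By (\ref{Obounds}), $\tr[M\Ob(T)]\ge0\ge\tr[M_S\Ob(T)]$ for every $T$. By
(\ref{Qbounds}),
\begin{align}
L\succeq\frac{\alpha+b}\alpha\,Q,\qquad L\succeq(1+b)P_Z . \label{Lb}
\end{align}
It suffices to show that the following quantity is nonpositive:
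\[
\chi=2\left[e_n-\epsilon_n+(\kappa-1)\iota(T_Y)-b\,\iota(T_Z)
-\kappa I_Y(K)+J(K)+bI_Z(K)\right].
\]

\subsection{$T_Y\succeq\alpha^2T_Z$}

Here $T_Y\succeq T_{V_K}\succeq T_Z$. Lemma~\ref{causal} with $V=V_K$ and
$\tilde T=T_Y$ gives
\[
\chi\le\kappa\tr[P_Y\Ob(T_Y)]-\tr[Q\Ob(T_{V_K})]-b\tr[P_Z\Ob(T_Z)]
\le\tr[(M_S-M)\Ob(T_Y)]\le0 .
\]

\subsection{$\kappa\ge1$ and $\alpha^2\kappa\le\alpha+b$}

Take $\tilde T=T_Y+M/\kappa$. By (\ref{enh}), (\ref{Lb}) and (\ref{Qbounds}),
$\kappa P(\tilde T)=L\succeq\kappa P(T_{V_K})$. Thus
$\tilde T\succeq T_{V_K}\succeq T_Z$. Use Lemma~\ref{causal} with $V=V_K$,
together with $(\kappa-1)\iota(T_Y)\le(\kappa-1)\iota(\tilde T)$. This gives
\[
\chi\le\tr[L\Ob(\tilde T)]-\tr[Q\Ob(T_{V_K})]-b\tr[P_Z\Ob(T_Z)]
\le\tr[M_S\Ob(\tilde T)]\le0 .
\]

\subsection{$0<\kappa<1$, $\alpha^2\kappa\le\alpha+b$ and $\alpha\le2$}

In this case we alter the test channel off the range of $K$ and use two
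enhanced channels. Let $\Theta=L^\dagger M$, where $L^\dagger$ is the
pseudo-inverse. Since $0\preceq M\preceq L$, we have $L\Theta=M$ and
$ML^\dagger M\preceq M$. Hence
\begin{align}
\Theta K=0,\qquad\Theta^\top L\Theta\preceq M,\qquad
(\bI-\Theta)^\top L(\bI-\Theta)\preceq L-M=\kappa P_Y . \label{theta}
\end{align}
Define $V$ by $\bH=c\bH_Z-(c-\bI)\bH_Z\Theta$ and $\Sigma=c/\alpha$. Since
$\bH K=c\bH_ZK$, this channel is still matched to $K$ and attains $J(K)$. Its
gain error is $\Delta=(c-\bI)\bH_Z(\bI-\Theta)$. When $Q_V$ is expanded, the
identity $\rho(c-\bI)=c\Psi^{-1}$ cancels the terms linear in $\Theta$, leaving
\[
Q_V=Q-\Upsilon,\qquad
\Upsilon=\Theta^\top\bH_Z^\top(c-\bI)\Psi^{-1}\bH_Z\Theta\succeq0 .
\]
From $c\preceq\alpha\bI$, (\ref{Lb}) and (\ref{theta}), we obtain
\begin{align}
\Upsilon&\preceq\frac{\alpha-1}\alpha\,\Theta^\top Q\Theta
\preceq\frac{\alpha-1}{\alpha+b}\,M\preceq\frac M{1+b}, \label{ups}\\
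\rho\Delta^\top\Delta&\preceq(\alpha-1)(\bI-\Theta)^\top Q(\bI-\Theta)
\preceq\frac{\alpha(\alpha-1)\kappa}{\alpha+b}\,P_Y . \label{del}
\end{align}
The last step in (\ref{ups}) uses $\alpha\le2$. Put
\[
T_1=T_Y+M-(1+b)\Upsilon,\qquad T_2=T_Y+M .
\]
Then $T_Y\preceq T_1\preceq T_2$, and (\ref{enh}) applies to both. Since
$P(T_2)\succeq L\succeq(1+b)P_Z$, we have $T_2\succeq T_Z$. Next, (\ref{Lb})
gives $L-Q\succeq\frac b{\alpha+b}(\kappa P_Y+M)$. With (\ref{ups}) and
(\ref{del}), this yields
\begin{align*}
P(T_1)-P(T_V)&=(1-\kappa)P_Y+(L-Q)-b\Upsilon-\rho\Delta^\top\Delta\\
&\succeq\frac{\alpha+b-\alpha^2\kappa}{\alpha+b}\,P_Y
+\frac{b(2-\alpha)}{\alpha+b}\,M\ \succeq\ 0 .
\end{align*}
So Lemma~\ref{causal} applies with $\tilde T=T_1$. Using
$\iota(T_1)\le(\iota(T_1)+b\,\iota(T_2))/(1+b)$, we get
\begin{align*}
\chi\le{}&\frac{\tr[P(T_1)\Ob(T_1)]+b\tr[P(T_2)\Ob(T_2)]}{1+b}
-b\tr[P_Z\Ob(T_Z)]\\
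&-(1-\kappa)\tr[P_Y\Ob(T_Y)]-\tr[Q_V\Ob(T_V)].
\end{align*}
We make three replacements, none of which decreases the right side. First
replace $\Ob(T_Z)$ by $\Ob(T_2)$. The coefficient of $\Ob(T_2)$ is then
$b(P(T_2)/(1+b)-P_Z)\succeq0$, so we may replace $\Ob(T_2)$ by $\Ob(T_1)$.
Finally replace $\Ob(T_Y)$ by $\Ob(T_1)$. By (\ref{kkt}), the total coefficient
of $\Ob(T_1)$ is now
\[
L-bP_Z-\Upsilon=Q_V+M_S .
\]
This matrix dominates $L/(1+b)-\Upsilon$, which is positive semi-definite by
(\ref{ups}). Since $T_1\succeq T_V$, we conclude that
\[
\chi\le\tr[(Q_V+M_S)\Ob(T_V)]-\tr[Q_V\Ob(T_V)]=\tr[M_S\Ob(T_V)]\le0 .
\]

\end{document}
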